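# Sharp Radii of Attraction of Newton-relaxed Multisplitting Multi-parameters Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Li [19] proved local convergence of the Newton-relaxed multisplitting USAOR method for inner parameters below $2/(1+\rho)$, and proposed tuning the parameters for speed. This paper determines the price of leaving that range. We treat almost linear equations in $N$ unknowns with a uniformly Lipschitz Jacobian which, at the root, is symmetric with unit diagonal and absolute off-diagonal row sums at most $\rho<1$. For $2/(1+\rho)<\omega<2$, the worst-case radius of attraction of Newton–SOR in the maximum norm is $N^{-1/p+o(1)}$, where $p$ solves an explicit equation. The formula extends to multisplittings with disjoint blocks.

For red–black matrices with a common triangular splitting and weights constant on each colour, we find the exponent for every convergent choice of USAOR parameters. It is positive whenever the worst-case asymptotic rate exceeds four times that of symmetric Gauss–Seidel with equally many sweeps. For one-step Newton–SSOR in arbitrary order, we find the threshold for shrinking and the best exponent valid for all $\omega$.

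**Keywords:** Nonlinear equations, Matrix multisplitting method, Radius of attraction, H-matrix, Numerical range

## 1 Introduction

Consider the almost linear equations

$$F(x)=Ax+\phi(x)=0,\qquad A=I-B. \tag{1}$$

Here $B$ is real symmetric with zero diagonal, and $\|B\|_\infty\le\rho$ for a fixed $0<\rho<1$. The mapping $\phi$ is diagonal, $\phi_i(0)=\phi_i'(0)=0$, and each $\phi_i'$ has Lipschitz constant at most 1. Thus $x^*=0$ is a root and $F'(x^*)=A$ is a positive definite H-matrix. Newton's method solves

$$F'(x^k)x=F'(x^k)x^k-F(x^k) \tag{2}$$

at each step. It converges whenever $\|x^0\|_\infty<2(1-\rho)/3$, in every dimension [14]. We ask how much of this ball survives when (2) is solved by a fixed number of relaxation sweeps.

Ortega and Rheinboldt [12] developed the local theory of such methods. Together with the Ostrowski–Reich theorem, it gives local convergence of Newton–SOR for (1) when $0<\omega<2$. In 1976, Alefeld and Varga [1] studied SSOR for H-matrices, and in 1984 Neumaier and Varga [10] found its exact convergence domain on that class. Multisplittings are due to O'Leary and White [11]. Frommer and Mayer [3] treated their relaxed forms, and Li [7] combined them with Newton's method.

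In [19], Zhang, Li and Li introduced the Newton-relaxed non-stationary multisplitting multi-parameters USAOR (NRNMM-USAOR) method. Their Theorem 3.3 gives local convergence for inner parameters below $2/(1+\operatorname{spr}|B|)$, where spr denotes the spectral radius. Over the class (1), this bound is $2/(1+\rho)$.

These results give no estimate of the radius of attraction. On symmetric problems they suggest that $2/(1+\rho)$ is needlessly small. We show that it is exactly the point beyond which the worst-case radius of Newton–SOR shrinks like a power of the dimension, and we determine the power (Theorem 3.5). Theorem 3.3 and Corollary 3.4 treat all USAOR parameters on red–black matrices, and Theorem 3.6 treats SSOR. To our knowledge these exponents are new. In our examples $F$ is smooth and strongly monotone, its Jacobian is everywhere a symmetric M-matrix, and the iterates tend to a 2-cycle.

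Several ingredients are known. Transient growth of stationary iterations is discussed in [6, 15]. The idea that it can shrink a nonlinear basin of attraction is familiar from fluid dynamics [16]. Our approximate eigenvectors are of the Toeplitz type in [13]. The two-point reduction in Lemma 1.2 comes from the theory of symmetric contraction semigroups [4, 5, 8]. The ellipses below occur as $\ell^p$ spectra of regular trees [2], and the constant $M_p$ occurs in work on the numerical index [9].

For $2\le p<\infty$ and $w\ge0$, put $\nu=1-2/p$ and

$$\mathcal E_{p,w}=\Big\{\frac{\cosh\zeta}{\cosh w}:0\le\operatorname{Re}\zeta\le\nu w\Big\},\qquad W_p=\bigcup_{w\ge0}\mathcal E_{p,w},$$

$$M_p=\max_{w\ge0}\frac{\sinh\nu w}{\cosh w}=\max_{0\le s\le1}\frac{s-s^{p-1}}{1+s^p}. \tag{3}$$

The set $\mathcal E_{p,w}$ is the filled ellipse with semi-axes $\cosh\nu w/\cosh w$ and $\sinh\nu w/\cosh w$. Hence $W_p$ lies in the filled ellipse with semi-axes $1$ and $M_p$. The sets $W_p$ increase from $W_2=[-1,1]$, and their union contains the open unit disc. The number $M_p$ increases continuously and strictly from $M_2=0$ to $M_\infty:=1$.

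**Lemma 1.1.** *$W_p$ is compact and convex.*

**Proof.** Let $p>2$. The ellipses shrink to $0$ as $w\to\infty$, so $W_p$ is compact. With $X=\sinh^2w$ and $g(X)=\sinh^2\nu w$, the squared support function of $\mathcal E_{p,w}$ in the direction $e^{\mathrm i\varphi}$ is

$$\frac{\cos^2\varphi+g(X)}{1+X}.$$

The derivative $g'(X)=\nu\sinh 2\nu w/\sinh2w$ is strictly decreasing. So $g$ is strictly concave, and the quotient has exactly one maximizer. If that maximizer is $w=0$, then $\cos\varphi\ne0$. In all cases the supporting line meets $W_p$ in exactly one point. Therefore $W_p$ contains the boundary of its convex hull. Being star-shaped about $0$, it equals that hull. ∎

For $\|x\|_p=1$, write $[y,x]=\sum_i y_i\bar x_i|x_i|^{p-2}$. Then $[x,x]=1$ and $|[y,x]|\le\|y\|_p$.

**Lemma 1.2.** *Let $K$ be Hermitian with zero diagonal, and let $\|x\|_p=1$. Then*

$$[Kx,x]\in aW_p,\qquad\text{where } a=\sum_{i,j}|K_{ij}||x_i|^p\le\|K\|_\infty .$$

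**Proof.** Suppose $|x_i|\ge|x_j|>0$, and put $e^w=|x_i/x_j|^{p/2}$. For some real $\varphi$, the pair $\{i,j\}$ contributes

$$|K_{ij}|\,(|x_i|^p+|x_j|^p)\,\frac{\cosh(\nu w+\mathrm i\varphi)}{\cosh w}.$$

Pairs with $x_ix_j=0$ contribute $0$. Now sum and apply Lemma 1.1. ∎

**Lemma 1.3.** *Let $H=I-S^{-1}A$ and $Z(\lambda)=S(\lambda I-H)=A+(\lambda-1)S$. Suppose $\operatorname{spr}H<1$, $\|S\|_p\le C$, and $\|Z(\lambda)^{-1}\|_p\le C$ for $|\lambda|=1$, where $C\ge1$ and $2\le p\le\infty$. Then $\|S^{-1}\|_p\le C$ and $\|H^k\|_p\le2C^2\vartheta^k$, with $\vartheta=1-1/(2C^2)$.*

**Proof.** The function $\lambda Z(\lambda)^{-1}$ is analytic for $|\lambda|\ge1$ and equals $S^{-1}$ at infinity. This gives the first bound. The resolvent $Z(\lambda)^{-1}S$ has norm at most $C^2$ on the unit circle. By a Neumann series it exists and has norm at most $2C^2$ for $\vartheta\le|\lambda|\le1$. Cauchy's formula gives the second bound. ∎

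## 2 Newton-relaxed Multisplitting USAOR Method

Let $L$ and $U=L^T$ be the strictly lower and upper triangular parts of $B$. For a fixed number of processors $t$, take splittings $B=L_t+U_t$ with $L_t$ strictly lower triangular and $|L_t|+|U_t|=|B|$. Take nonnegative diagonal weights with $\sum_tE_t=I$. By interpolation, $B$, $L_t$ and $U_t$ have $p$-norm at most $\rho$, and $\|A^{-1}\|_p\le1/(1-\rho)$.

For a Jacobian $J=D-B$, the backward and forward AOR matrices are

$$P_t=I-\alpha_t(D-\beta_tU_t)^{-1}J,\qquad Q_t=I-\eta_t(D-\xi_tL_t)^{-1}J.$$

**Algorithm 1.** (NRNMM-USAOR method [19])

For $k=0,1,\dots$, start from $x^k$ and perform (I) and (II) for $m=1,\dots,l$. The result is $x^{k+1}$.

(I) Each processor applies $q(m,t)\ge1$ backward–forward double sweeps to (2), starting from the current vector $x$, and obtains $y_t$.

(II) Replace $x$ by $(1-\gamma)x+\gamma\sum_tE_ty_t$.

The parameters and the schedule $q(m,t)$ are the same at each Newton step. Define

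$$H_m=(1-\gamma)I+\gamma\sum_tE_t(Q_tP_t)^{q(m,t)},\qquad T(J)=H_l\cdots H_1,\qquad G(J)=(I-T(J))J^{-1}.$$

Then

$$x^{k+1}=x^k-G(F'(x^k))F(x^k). \tag{4}$$

We write $T=T(A)$ and $G=G(A)$. When $\operatorname{spr}T<1$, it is the R-factor of (4) at the root [12, Theorem 10.1.4].

Fix the parameters and a class $\mathcal A$ of matrices $A$ with their splittings and weights. The **radius of attraction** $r(N)$ is the largest $r\in[0,1]$ with the following property. For every $A\in\mathcal A$ of order at most $N$, every admissible $\phi$, and every $\|x^0\|_\infty<r$, the iteration (4) is defined and converges to $0$.

We study the three settings in Table 1.

**Table 1.** Classes and methods

| Setting | Matrices | Splittings and weights | Parameters |
|---|---|---|---|
| Red–black USAOR | $B=\begin{pmatrix}0&B_{12}\\B_{12}^T&0\end{pmatrix}$ | $L_t=L$; $E_t=\operatorname{diag}(e_tI,e_t'I)$ with fixed $e_t,e_t'$ | arbitrary real parameters and any schedule |
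| Multisplitting SOR | any ordering and any partition into one block per processor; the part $B_1$ of $B$ outside the diagonal blocks has $\Vert B_1\Vert_\infty\le\sigma$ | $E_t$ projects onto block $t$; $L_t=E_tLE_t$ | $\alpha_t=\beta_t=0$, $\xi_t=\eta_t=\omega$, $\gamma=q=1$, any $l$ |
| SSOR | any ordering | one processor, with triangular parts $L,U$ | $\alpha=\beta=\xi=\eta=\omega$, $\gamma=q=l=1$ |

In the second setting there are at least two processors, blocks may be empty, and $0\le\sigma<\rho$. The case $\sigma=0$ is ordinary Newton–SOR.

Positive constants $c,C$ never depend on the dimension. We call the method **$p$-stable** on $\mathcal A$ if there are $C$ and $\vartheta<1$ such that, throughout $\mathcal A$,

$$\|T^k\|_p\le C\vartheta^k,\qquad\|(I-\xi_tL_t)^{-1}\|_p\le C,\qquad\|(I-\beta_tU_t)^{-1}\|_p\le C. \tag{5}$$

**Remark 2.1.** The parameter range of [19], taken over the class (1), is

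$$0\le\beta_t\le\alpha_t,\quad 0\le\xi_t\le\eta_t,\quad 0<\alpha_t,\eta_t<\frac2{1+\rho},\quad 0<\gamma<\frac2{1+\rho'},$$

where $\rho'=\max_t\{|1-\alpha_t|+\alpha_t\rho,\ |1-\eta_t|+\eta_t\rho\}<1$. In this range the method is $\infty$-stable. Indeed, $z=Q_ty$ satisfies

$$z=(1-\eta_t)y+\xi_tL_tz+(\eta_t-\xi_t)L_ty+\eta_tU_ty.$$

So $\|z\|_\infty\le\rho'\max(\|y\|_\infty,\|z\|_\infty)$, which gives $\|Q_t\|_\infty\le\rho'$. The same holds for $P_t$. Hence $\|H_m\|_\infty\le|1-\gamma|+\gamma\rho'<1$. The inverses in (5) are bounded because $\xi_t\rho,\beta_t\rho<1$. This argument also covers multisplitting SOR with $0<\omega<2/(1+\rho)$.

## 3 Convergence Analysis

**Lemma 3.1.** *If the method is $p$-stable, $2\le p\le\infty$, then $r(N)\ge cN^{-1/p}$.*

**Proof.** Put $J=F'(x)$. Then $\|J-A\|_p\le\|x\|_\infty$ and $\|F(x)-Jx\|_p\le\frac12\|x\|_\infty\|x\|_p$. For small $\|x\|_p$, Neumann series and (5) give $\|T(J)-T\|_p\le C\|x\|_p$ and $\|G(J)\|_p\le C$. The next iterate is

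$$x^+=T(J)x-G(J)(F(x)-Jx),$$

so $\|x^+-Tx\|_p\le C\|x\|_p^2$.

The norm $\|x\|_*=\sup_{k\ge0}\vartheta^{-k}\|T^kx\|_p$ is uniformly equivalent to $\|x\|_p$, and $\|x^+\|_*\le(\vartheta+C\|x\|_*)\|x\|_*$. Thus the iteration converges when $\|x^0\|_p\le c$. Finally, $\|x^0\|_p\le N^{1/p}\|x^0\|_\infty$. ∎

We next construct the examples. Fix $2<p<\infty$, $w>0$, $0<\rho_1<\rho$ and a large integer $n_1$. Take disjoint layers of indices $V_1,\dots,V_d$ with sizes $n_k=\lceil n_1e^{2w(k-1)}\rceil$. Each layer is numbered consecutively, and the order of the layers will be specified later. Let $u_k$ be the indicator vector of $V_k$ divided by $\sqrt{n_k}$, and define

$$B=b\sum_{k=1}^{d-1}(u_ku_{k+1}^T+u_{k+1}u_k^T),\qquad b=\frac{\rho_1}{2\cosh w}. \tag{6}$$

The row sums on $V_k$ are $b(\sqrt{n_{k-1}/n_k}+\sqrt{n_{k+1}/n_k})$, with missing layers omitted. They are at most $\rho_1\sqrt{1+1/n_1}\le\rho$. The order of $B$ is comparable to $e^{2wd}$.

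For $\mu\in\rho_1\mathcal E_{p,w}$, write $\mu=2b\cosh\zeta$ with $0\le\operatorname{Re}\zeta\le\nu w$. Put

$$s_k=\sum_{j=0}^{k-1}e^{(k-1-2j)\zeta},\qquad v=\sum_{k=1}^ds_ku_k,\qquad\varepsilon_d=d\,e^{-2wd/p}.$$

Then $s_0=0$, $s_1=1$, $b(s_{k-1}+s_{k+1})=\mu s_k$, and $|s_k|\le ke^{\nu w(k-1)}$. Hence $(B-\mu I)v=-bs_{d+1}u_d$, and

$$v_i=n_1^{-1/2}\ \ (i\in V_1),\qquad\|(B-\mu I)v\|_\infty+\|s_du_d\|_\infty\le C\varepsilon_d. \tag{7}$$

The following lemma turns an approximate eigenvector into a non-convergent nonlinear orbit.

**Lemma 3.2.** *Let the method be 2-stable on a class containing the matrices (6) for all large $n_1$ and all $d$. Assume:*

*(a) Every vector $z$ supported on $V_1$ with zero sum satisfies $Az=az$ and $Tz=\chi z$, where $a>0$ and $\chi\in\mathbb R$ do not depend on $n_1$ or $d$.*

*(b) For each large $n_1$ and all large $d$, there are $|\lambda|\ge1$ and a vector $\tilde v$ with $|\tilde v_i|\ge c$ on $V_1$ and $\|(\lambda I-T)\tilde v\|_\infty\le C\varepsilon_d$. Here $c,C$ do not depend on $d$.*

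*Then $r(N)=O(N^{-1/p}\log^4N)$.*

**Proof.** Fix $i\in V_1$, and let $\mathbf e$ be the $i$-th unit vector.

*Step 1: the response to an impulse.* Put $h_k=\mathbf e^TT^kG\mathbf e$. Write $\mathbf e=n_1^{-1/2}u_1+z$, with $z$ as in (a). By 2-stability, $|\chi|<1$ and

$$h_k=\Big(1-\frac1{n_1}\Big)\frac{1-\chi}{a}\,\chi^k+O(n_1^{-1/2}\vartheta^k),$$

uniformly in $n_1$ and $d$. Every partial sum of $\sum_{j\ge0}(-\chi)^j$ is at least $1-|\chi|$. We can therefore fix $n_1$ and $h>0$ so that

$$\sum_{j=0}^k(-1)^jh_j\ge h\qquad\text{for all }k\text{ and }d. \tag{8}$$

*Step 2: linear growth.* With $f=(\lambda I-T)\tilde v$, we have $\tilde v=\sum_{k\ge0}\lambda^{-k-1}T^kf$. Normalizing the real or the imaginary part of $f$ gives a real $x^0$ with $\|x^0\|_\infty\le1$ such that the numbers $y_k=(T^kx^0)_i$ satisfy $\sum_k|y_k|\ge c/\varepsilon_d$.

By 2-stability, $|y_k|\le Ce^{wd}\vartheta^k$. So the terms after the first $Cd$ have total modulus at most 1. For large $d$ it follows that

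$$Y:=\max_k|y_k|\ge\frac{c}{d\,\varepsilon_d}>2.$$

At most $Cd$ of the $|y_k|$ exceed 1. Hence some interval $[s,s+\delta]\subset(Y/2,Y)$ of length $\delta\ge cY/d$ contains none of the $|y_k|$.

*Step 3: a 2-cycle.* Put $\Lambda=2Y/h$. Choose a smooth, odd, nondecreasing function $\psi$ that vanishes on $[0,s]$, equals $\Lambda$ on $[s+\delta,\infty)$, and has $|\psi''|\le C\Lambda/\delta^2$. Apply (4) to $F(x)=Ax+\psi(x_i)\mathbf e$. Whenever $|x_i^k|\notin(s,s+\delta)$, the Jacobian is $A$ and

$$x^{k+1}=Tx^k-\psi(x_i^k)G\mathbf e .$$

Let $K$ be the first index with $|y_K|>s$. After changing the sign of $x^0$ if necessary, $x_i^K=y_K>s+\delta$. Suppose $(-1)^jx_i^{K+j}>s+\delta$ for $0\le j\le k$. Then (8) gives

$$(-1)^{k+1}x_i^{K+k+1}=(-1)^{k+1}y_{K+k+1}+\Lambda\sum_{j=0}^k(-1)^jh_j\ge Y>s+\delta .$$

By induction the signs alternate forever. The orbit tends to the nonzero 2-cycle $\pm\Lambda(I+T)^{-1}G\mathbf e$.

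*Step 4: scaling.* Let $\epsilon=\max|\psi''|$. Then $\epsilon\le Cd^2/Y\le Cd^4e^{-2wd/p}$. The function $\phi_i(x_i)=\epsilon\psi(x_i/\epsilon)$ is admissible in (1), and the corresponding orbit is $\epsilon x^k$. So the radius at this order is at most $\epsilon$. The orders are comparable to $e^{2wd}$ and $r$ is nonincreasing, which gives the bound for all $N$. ∎

**Remark 3.1.** The proof also applies when $A$ is built from a fixed number of copies of the layers, and $A,T$ preserve the vectors of a fixed sign pattern, such as $(x,-x)$ or $(x,-x,0,0)$. Place $\psi$ on every copy of the index $i$. Since $\psi$ is odd, the orbit keeps the pattern. Conditions (a) and (b) are then needed only for the restrictions of $A$ and $T$.

In the red–black setting, let $\hat T(\mu)$ be the matrix $T$ obtained from $B=\begin{pmatrix}0&\mu\\\mu&0\end{pmatrix}$, with $\mu\in\mathbb C$. Define the nondecreasing function

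$$R(p)=\max_{\mu\in\rho W_p}\operatorname{spr}\hat T(\mu),\qquad 2\le p<\infty .$$

If $R(2)\ge1$, the method already fails on a linear problem of order 2.

**Theorem 3.3.** *In the red–black USAOR setting, suppose $R(2)<1$. Then $R(2)$ is the worst-case R-factor, and*

$$r(N)=N^{-\theta+o(1)},\qquad\theta=\inf\{1/p:\ R(p)<1\}.$$

**Proof.** Let $\Pi_1,\Pi_2$ be the projections onto the two colours. Consider $2\times2$ polynomial matrices $f$ whose diagonal entries are even and whose off-diagonal entries are odd. For these, $f_{ij}(B)\Pi_j=\Pi_if_{ij}(B)$. Hence $\Phi(f)=\sum_{i,j}\Pi_if_{ij}(B)\Pi_j$ is an algebra homomorphism. Since $L^2=U^2=0$, the matrix $\hat T$ has this form and $T^k=\Phi(\hat T^k)$. The two inverses in (5) equal $I+\xi_tL$ and $I+\beta_tU$, so they are bounded.

**Case 1: $R(p)<1$.** Choose $R(p)<\vartheta<1$. Let $\Gamma$ be the boundary of a $\delta$-neighbourhood of $\rho W_p$, with $\delta$ so small that $\operatorname{spr}\hat T<\vartheta$ on $\Gamma$. By compactness, $\|\hat T(\mu)^k\|\le C\vartheta^k$ on $\Gamma$. For $\mu\in\Gamma$ and $\|x\|_p=1$, Lemma 1.2 gives

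$$\|(\mu I-B)x\|_p\ge|\mu-[Bx,x]|\ge\delta .$$

Cauchy's formula for $f(B)$, applied to the four entries $f$ of $\hat T^k$, yields $\|T^k\|_p\le C\vartheta^k$. Lemma 3.1 gives $r(N)\ge cN^{-1/p}$.

For $p=2$ this also proves 2-stability and $\operatorname{spr}T\le R(2)$. Equality is attained by a matrix of order 2.

**Case 2: $R(p)\ge1$.** Choose $\mu\in\rho\mathcal E_{p,w}$ and $g\ne0$ with $\hat T(\mu)g=\lambda g$ and $|\lambda|\ge1$. Here $w>0$, because $R(2)<1$. For any $p'>p$, there is $\rho_1<\rho$ with $\mu\in\rho_1\mathcal E_{p',w}$.

Use (6) and (7) with $p'$ in place of $p$. Colour the layers alternately, giving $V_1$ a colour $j$ with $g_j\neq0$, and number the layers of the first colour first. For $\tilde v=g_1\Pi_1v+g_2\Pi_2v$,

$$(T-\lambda I)\tilde v=\sum_{i,j}g_j\Pi_i\big(\hat T_{ij}(B)-\hat T_{ij}(\mu)I\big)v .$$

Each difference is a fixed polynomial in $B$ times $B-\mu I$. Thus (7) gives condition (b) of Lemma 3.2. Condition (a) holds because $Lz=Uz=0$ and the weights are constant on $V_1$. Therefore $r(N)=O(N^{-1/p'}\log^4N)$.

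The two cases and the bound $r(N)\le1$ prove the theorem. ∎

Let $\bar q=\sum_{m=1}^l\max_tq(m,t)$ be the number of successive double sweeps in one Newton step. Symmetric Gauss–Seidel with $\bar q$ double sweeps has $R(2)=\rho^{2\bar q}$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, if $\theta=0$, then*

$$R(2)\ge\Big(\frac{\rho^2}{2-\rho^2}\Big)^{2\bar q}\ge\rho^{8\bar q}.$$

*Thus, if the rate $-\log R(2)$ exceeds four times that of symmetric Gauss–Seidel, the radius shrinks like a power of $N$.*

**Proof.** The logarithm of the spectral radius of an analytic matrix function is subharmonic [17]. Put $u(\mu)=\log\operatorname{spr}\hat T(\mu)$. Since $\theta=0$, we have $R(p)<1$ for all finite $p$. Hence $u\le0$ for $|\mu|\le\rho$.

The entries of the $2\times2$ matrices $Q_t$, $P_t$ and $Q_tP_t$ have degrees in $\mu$ at most

$$\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad\begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}2&1\\3&2\end{pmatrix},$$

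respectively. After conjugation by $\operatorname{diag}(1,\mu)$, the entries of $Q_tP_t$ are polynomials of degree at most 2, and those of $\hat T$ have degree at most $2\bar q$. The maximum principle in the variable $1/\mu$ gives

$$u(\mu)\le2\bar q\log(|\mu|/\rho)\qquad(|\mu|\ge\rho).$$

Also $u(1)\ge0$, since $\hat T(1)$ fixes $(1,1)^T$. Take $a>0$ with $\cosh a=1/\rho$. Apply the three-circles theorem to $u(\rho(z+1/z)/2)$ with radii $1$, $e^a$ and $e^{2a}$:

$$0\le u(1)\le\tfrac12\log R(2)+\bar q\log\cosh2a .$$

Now use $\cosh2a=(2-\rho^2)/\rho^2\le\rho^{-4}$. ∎

For arbitrary orderings, the iteration matrix is no longer determined by $\hat T$. The next two theorems estimate the resolvent directly. From now on, $\omega>0$ and $\kappa=2/\omega-1$.

**Theorem 3.5.** *In the multisplitting SOR setting:*

*(i) If $\omega<2/(1+\rho)$, then $r(N)\ge c$.*

*(ii) If $2/(1+\rho)\le\omega<2/(1+\sigma)$, then $r(N)=N^{-1/p_*+o(1)}$, where $p_*\in(2,\infty]$ is the unique solution of*

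$$\omega=\frac{2}{1+\sigma+(\rho-\sigma)M_{p_*}} . \tag{9}$$

*(iii) If $\omega\ge2/(1+\sigma)$, then $r(N)=0$ for $N\ge2$.*

**Proof.** Put $L_0=\sum_tL_t$. Then $T=H^l$, where $H=I-S^{-1}A$ and $S=I/\omega-L_0$.

Part (i) follows from Remark 2.1 and Lemma 3.1. For (iii), take two blocks of size one, $b_{12}=\sigma$ and $\phi=0$. Then $H$ has the eigenvalue $1-\omega(1+\sigma)\le-1$. It remains to prove (ii).

**Case 1: $2\le p<p_*$.** Choose $M\in(M_p,1)$ with $\sigma+(\rho-\sigma)M<\kappa$. For $\lambda=e^{2\mathrm i\varphi}$,

$$e^{-\mathrm i\varphi}Z(\lambda)=(\cos\varphi+\mathrm i\kappa\sin\varphi)I-K-e^{-\mathrm i\varphi}B_1,\qquad K=e^{\mathrm i\varphi}L_0+e^{-\mathrm i\varphi}L_0^T .$$

Both $K$ and $B_1$ are Hermitian, and $|K|+|B_1|=|B|$. For $\|x\|_p=1$, Lemma 1.2 gives $[Kx,x]=a_0z_0$ and $[B_1x,x]=a_1z_1$, where

$$z_0,z_1\in W_p,\qquad a_0,a_1\ge0,\qquad a_1\le\sigma,\qquad a_0+a_1\le\rho .$$

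Put $n=M\cos\varphi+\mathrm i\sin\varphi$. Since $W_p$ lies in the filled ellipse with semi-axes $1$ and $M$, we have $\operatorname{Re}(\bar nz_0)\le M$ and

$$\operatorname{Re}(\bar ne^{-\mathrm i\varphi}z_1)\le\sqrt{(M\cos^2\varphi-\sin^2\varphi)^2+M^2(1+M)^2\sin^2\varphi\cos^2\varphi}\le M\cos^2\varphi+\sin^2\varphi .$$

The last step uses $M^2(1+M)^2\le4M$. Combining these estimates,

$$\operatorname{Re}\big(\bar ne^{-\mathrm i\varphi}[Z(\lambda)x,x]\big)\ge(1-\rho)M\cos^2\varphi+\big(\kappa-\sigma-(\rho-\sigma)M\big)\sin^2\varphi\ge c .$$

As $|n|\le1$, it follows that $\|Z(\lambda)^{-1}\|_p\le C$ on the unit circle.

The same bound holds for $sB$ with $0\le s\le1$. At $s=0$ we have $H=(1-\omega)I$, and no eigenvalue can cross the unit circle as $s$ increases. Hence $\operatorname{spr}H<1$. Lemma 1.3 and the identity $(I-\omega L_t)^{-1}=E_tS^{-1}/\omega+I-E_t$ give $p$-stability. So $r(N)\ge cN^{-1/p}$.

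**Case 2: $p_*<p<\infty$.** Now $0<\kappa-\sigma<(\rho-\sigma)M_p$. Choose $w>0$ and $\rho_1<\rho-\sigma$ such that $\mu=\mathrm i(\kappa-\sigma)\in\rho_1\mathcal E_{p,w}$. Let $B'=L'+U'$ be the matrix (6) in red–black order, and take

$$B=\begin{pmatrix}B'&\sigma I\\\sigma I&B'\end{pmatrix},$$

with one processor for each copy. This belongs to the class when $n_1$ is large. On vectors $(x,-x)$, the matrix $A$ acts as $(1+\sigma)I-B'$, and $I+H$ acts as

$$\omega(I+\omega L')\big((\kappa-\sigma)I-L'+U'\big).$$

For $\tilde v=\Pi_1v+\mathrm i\Pi_2v$,

$$\big((\kappa-\sigma)I-L'+U'\big)\tilde v=(\mathrm i\Pi_1-\Pi_2)(B'-\mu I)v .$$

Since $\|H\|_\infty\le C$ for these matrices, (7) gives condition (b) with $\lambda=(-1)^l$. Condition (a) holds with $a=1+\sigma$ and $\chi=(1-\omega(1+\sigma))^l$. Case 1 supplies 2-stability. Lemma 3.2 and Remark 3.1 give $r(N)=O(N^{-1/p}\log^4N)$.

Letting $p\to p_*$ proves (ii). When $p_*=\infty$, the bound $r(N)\le1$ replaces Case 2. ∎

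**Theorem 3.6.** *In the SSOR setting, let $0<\omega<2$.*

*(i) If $2\rho<1+\kappa^2$, then $r(N)\ge c$. If $2\rho>1+\kappa^2$, then $r(N)=O(N^{-\theta})$ for some $\theta>0$.*

*(ii) Let $\rho>1/2$, and define $\theta_0\in(0,1/2)$ by*

$$2\rho\,\theta_0^{\theta_0}(1-\theta_0)^{1-\theta_0}=1 . \tag{10}$$

*Then $r(N)\ge N^{-\theta_0-o(1)}$ for every fixed $\omega$. For every $\theta<\theta_0$, we have $r(N)=O(N^{-\theta})$ whenever $\omega$ is sufficiently close to 2.*

The threshold in (i) is the curve $\omega=2/(1+\sqrt{2\rho-1})$. Neumaier and Varga [10] found the same curve as the boundary of convergence for general, nonsymmetric H-matrices.

**Proof.** Put $X=I-2U$, so that $X+X^T=2A$. Then $T=I-S^{-1}A$ with

$$S=\frac{(I-\omega U)(I-\omega L)}{\omega(2-\omega)}=\frac{XX^T+\kappa^2I+2\kappa A}{4\kappa}.$$

For $|\lambda|=1$, $\lambda\ne1$, define the real number $\tau$ by $\mathrm i\tau=\kappa(\lambda+1)/(\lambda-1)$, and put $g=\sqrt{\kappa^2+\tau^2}$. Then

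$$Z(\lambda)=\frac{\lambda-1}{4\kappa}\,Y_\tau,\qquad Y_\tau=(X+\mathrm i\tau I)(X^T+\mathrm i\tau I)+g^2I .$$

If $Y_\tau x=f$ and $y=(X^T+\mathrm i\tau I)x/g$, then

$$(1+\mathrm i\tau)x-gy=2Lx,\qquad gx+(1+\mathrm i\tau)y=2Uy+f/g . \tag{11}$$

A uniform bound $\|x\|_p\le C\|f\|_p$ in (11) implies $p$-stability. Indeed, it bounds $Z(\lambda)^{-1}$ on the unit circle away from $1$, and a Neumann series about $Z(1)=A$ bounds it near $1$. Scaling $B$ to zero as before shows that $\operatorname{spr}T<1$. Lemma 1.3 then applies, and the factorization of $S$ bounds the two inverses in (5).

**Case 1: stability.** Let $2\le p<\infty$ and $k_p=(1/p)^{1/p}(1-1/p)^{1-1/p}$. Put $a_i=(|x_i|^2+|y_i|^2)^{1/2}$. Multiply the $i$-th components of (11) by $\bar x_ia_i^{p-2}$ and $\bar y_ia_i^{p-2}$, respectively. Summing and taking real parts gives

$$\|a\|_p^p\le2\sum_{i>j}|b_{ij}|\big(a_i^{p-2}|x_ix_j|+a_j^{p-2}|y_iy_j|\big)+\kappa^{-1}\|f\|_p\|a\|_p^{p-1}.$$

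By the Cauchy–Schwarz and weighted arithmetic–geometric mean inequalities, the bracket is at most

$$\max(a_i,a_j)^{p-2}a_ia_j\le k_p(a_i^p+a_j^p).$$

Thus $(1-2\rho k_p)\|a\|_p\le\|f\|_p/\kappa$, and the method is $p$-stable whenever $2\rho k_p<1$. This includes $p=2$. With Lemma 3.1 it proves the first assertion of (ii).

Next suppose $2\rho<1+\kappa^2$. Remark 2.1 covers $\kappa>1$, so let $\kappa\le1$. The $2\times2$ coefficient matrix on the left of (11) has determinant $1+\kappa^2+2\mathrm i\tau$. Every entry of its inverse has squared modulus at most

$$\frac{1+\tau^2}{(1+\kappa^2)^2+4\tau^2}\le\frac1{(1+\kappa^2)^2}.$$

Hence $(1+\kappa^2-2\rho)\max(\|x\|_\infty,\|y\|_\infty)\le\|f\|_\infty/\kappa$. This gives $\infty$-stability and the first assertion of (i).

**Case 2: examples.** Suppose that for some $2<p<\infty$ and $w>0$, with $b=\rho/(2\cosh w)$,

$$\kappa^2<(2be^{\nu w}-1)(1-2be^{-\nu w}). \tag{12}$$

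The inequality persists when $\rho$ is replaced by a slightly smaller $\rho_1$. It then says that $\mu=(1+\kappa^2+4b^2)/2$ is less than $2b\cosh\nu w$, so $\mu\in\rho_1\mathcal E_{p,w}$.

Number the layers of (6) in the order $V_1,\dots,V_d$. Then $ULv=b^2(v-s_du_d)$, and

$$-2\kappa Z(-1)v=\big((1+\kappa^2)I-2B+4UL\big)v=2(\mu I-B)v-4b^2s_du_d .$$

By (7), the vector $f=A^{-1}Z(-1)v$ has $\|f\|_\infty\le C\varepsilon_d$. Moreover $Z(-1)(v-f)=2Sf$, that is, $(-I-T)(v-f)=2f$. Condition (b) of Lemma 3.2 holds with $\tilde v=v-f$, and (a) holds because $Lz=Uz=0$. So (12) implies $r(N)=O(N^{-1/p}\log^4N)$.

As $\nu\to1$, the right side of (12) tends to $2\rho-1-\rho^2/\cosh^2w$. If $2\rho>1+\kappa^2$, we obtain (12) by taking first $w$ and then $p$ large. This completes (i).

If $1/p<\theta_0$, choose $\tanh w=\nu$. Then $2be^{\nu w}=2\rho k_p>1$ and $2be^{-\nu w}<1$. So (12) holds for all small $\kappa$, which completes (ii). ∎

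**Remark 3.2.** The examples can be given constant row sums. Take four copies of (6), and let $\Theta$ be the diagonal matrix of row deficits $\rho-\sum_jb_{ij}$. Join each of the first two copies to each of the last two by $\Theta/2$. In the red–black case, interchange the colours in the last two copies. The action of the triangular parts on vectors $(x,-x,0,0)$ is unchanged, so Remark 3.1 applies. In Theorem 3.5, do this to $B'$ with $\rho-\sigma$ in place of $\rho$.

All three theorems therefore remain true for $B\ge0$ with every row sum equal to $\rho$. For such matrices $\operatorname{spr}|B|=\rho$, and the maximum norm is precisely the Perron-weighted norm underlying the proof in [19].

## 4 Numerical Examples

The values in this section are evaluations of the formulas above. Substituting $y=\sinh(w/2)$ and $y=1/s-s$, respectively, in (3) gives

$$M_4=\max_{y\ge0}\frac{y}{1+2y^2}=\frac1{2\sqrt2},\qquad M_6=\max_{y\ge0}\frac y{1+y^2}=\frac12 .$$

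**Table 2.** Values of $\omega$ at which multisplitting SOR has $r(N)=N^{-\theta+o(1)}$

| $\rho$ | $\sigma$ | Bound $2/(1+\rho)$, $\theta=0$ | $\theta=1/6$ | $\theta=1/4$ | $\theta\to1/2$ |
|---|---|---|---|---|---|
| 0.25 | 0 | 1.600 | 1.778 | 1.838 | 2 |
| 0.9 | 0 | 1.053 | 1.379 | 1.517 | 2 |
| 0.9 | 0.3 | 1.053 | 1.250 | 1.323 | 1.538 |

The value $\rho=1/4$ is the dominance ratio of the test matrix in [19]. Over the class with this ratio, the radius of Newton–SOR tends to zero for every $\omega>1.6$. By Theorem 3.6, Newton–SSOR keeps a radius independent of $N$ for each $0<\omega<2$.

Next take $\rho=2\sqrt2/3$ and $l=1$. On red–black matrices, Young's optimal parameter $\omega=2/(1+\sqrt{1-\rho^2})=3/2$ lowers the worst-case R-factor from $8/9$, the Gauss–Seidel value, to $1/2$ [18]. Here $\kappa/\rho=M_4$, and the examples in Theorem 3.5 are red–black when $\sigma=0$. So the radius falls from a constant to $N^{-1/4+o(1)}$. In general, (9) shows that the exponent at Young's parameter is positive exactly when $\rho>1/\sqrt2$, and that it tends to $1/2$ as $\rho\to1$.

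## 5 Conclusions

For the symmetric diagonally dominant problems (1), the parameter range of [19] gives a ball of attraction whose radius is independent of the dimension. For multisplitting SOR with disjoint blocks, no parameter above $2/(1+\rho)$ has this property, and (9) gives the exact power of $N$ that is lost. In the red–black setting of Table 1, tuning the NRNMM-USAOR parameters can multiply the worst-case asymptotic rate of symmetric Gauss–Seidel by at most four without such a loss.

These are worst-case statements in the maximum norm. The examples use exponentially growing layers, and we do not claim the same loss for banded or grid matrices. We have not determined the best constant in Corollary 3.4, nor the SSOR exponent for arbitrary orderings at each fixed $\omega$.

## References

[1] G. Alefeld, R. S. Varga, Zur Konvergenz des symmetrischen Relaxationsverfahrens, *Numerische Mathematik*, Vol. 25, pp. 291-295, 1976.

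[2] A. Figà-Talamanca, M. A. Picardello, *Harmonic Analysis on Free Groups*, Marcel Dekker, 1983.

[3] A. Frommer, G. Mayer, Convergence of Relaxed Parallel Multisplitting Methods, *Linear Algebra and Its Applications*, Vol. 119, pp. 141-152, 1989.

[4] M. Haase, Form Inequalities for Symmetric Contraction Semigroups, arXiv:1503.02895, 2015.

[5] M. Haase, P. C. Kunstmann, H. Vogt, On the Numerical Range of Generators of Symmetric $L_\infty$-contractive Semigroups, arXiv:1603.08862, 2016.

[6] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[7] J.-Y. Li, The Newton-parallel Matrix Multisplitting Algorithms for Solving Systems of Nonlinear Equations, *Journal of Sichuan Normal University (Natural Science)*, Vol. 18, pp. 51-55, 1995.

[8] V. A. Liskevich, M. A. Perelmuter, Analyticity of Submarkovian Semigroups, *Proceedings of the American Mathematical Society*, Vol. 123, pp. 1097-1104, 1995.

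[9] M. Martín, J. Merí, M. Popov, On the Numerical Index of Real $L_p(\mu)$-spaces, arXiv:0903.2704, 2009.

[10] A. Neumaier, R. S. Varga, Exact Convergence and Divergence Domains for the Symmetric Successive Overrelaxation Iterative (SSOR) Method Applied to H-matrices, *Linear Algebra and Its Applications*, Vol. 58, pp. 261-272, 1984.

[11] D. P. O'Leary, R. E. White, Multi-splittings of Matrices and Parallel Solution of Linear Systems, *SIAM Journal on Algebraic and Discrete Methods*, Vol. 6, pp. 630-640, 1985.

[12] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] L. Reichel, L. N. Trefethen, Eigenvalues and Pseudo-eigenvalues of Toeplitz Matrices, *Linear Algebra and Its Applications*, Vol. 162-164, pp. 153-185, 1992.

[14] J. F. Traub, H. Woźniakowski, Convergence and Complexity of Newton Iteration for Operator Equations, *Journal of the ACM*, Vol. 26, pp. 250-258, 1979.

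[15] L. N. Trefethen, M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[16] L. N. Trefethen, A. E. Trefethen, S. C. Reddy, T. A. Driscoll, Hydrodynamic Stability without Eigenvalues, *Science*, Vol. 261, pp. 578-584, 1993.

[17] E. Vesentini, On the Subharmonicity of the Spectral Radius, *Bollettino dell'Unione Matematica Italiana* (4), Vol. 1, pp. 427-429, 1968.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[19] L.-T. Zhang, C.-Q. Li, Y.-T. Li, Convergence of Newton-relaxed Non-stationary Multisplitting Multi-parameters Methods for Nonlinear Equations, *Journal of Internet Technology*, Vol. 20, 2019, doi: 10.3966/160792642019052003015.
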